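# Concave programming and oracle complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a concave function over a known compact convex set $C\subset\mathbb R^n$ under $m\ge1$ reverse convex constraints, all functions being Lipschitz and given by an oracle. For every polytope $C$ and all sufficiently small $\varepsilon$, the number of queries needed for accuracy $\varepsilon$ is shown to be $E\ln(1/\varepsilon)$, up to factors polynomial in $m$ and $n$. Here $E$ is the largest possible number of vertices of the convex hull of the feasible set. The upper bound uses no information on the constraints except the index of a violated one. The lower bound holds for randomized algorithms that see all the functions near each query point. The exact order is $n^{m+1}\ln(1/\varepsilon)$ on a simplex with $m$ fixed and, for the stronger oracle, $m^n\ln(1/\varepsilon)$ on a fixed polytope.

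**Keywords** General concave programming · Reverse convex constraint · Du-Hwang minimax theorem · DH-point · Oracle complexity · Cutting plane method

**AMS Subject Classification** 90C26 · 90C60 · 90C47 · 90C56 · 52A35

## 1 Introduction

In their work on the Steiner ratio, Du and Hwang [5] studied the problem

$$\min\Big\{\max_{i=0,\dots,m}g_i(x)\ \Big|\ x\in C\Big\},\tag{1}$$

where $C$ is a polytope and the $g_i$ are concave. They showed that some optimal solution has a maximal set of active functions and constraints, i.e., is a *DH-point*. Tuy [13] derived this from an extreme point property of the general concave programming problem, which for finitely many constraints reads

$$\min\{f(x)\mid g_i(x)\le0,\ i=1,\dots,m,\ x\in C\},\tag{GCP}$$

with $f$ and the $g_i$ concave and $C$ compact and convex.

These theorems say where to look for an optimum, but not how much work the search takes. Our aim is to show that the extreme points also measure this work. Let $C$ be a polytope, and let $E$ be the largest number of vertices that the convex hull of the feasible set can have. Each such vertex is a DH-point [13, Theorem 2]. We prove that, for Lipschitz data and sufficiently small $\varepsilon$, the number $N$ of oracle queries needed to solve (GCP) or (1) within $\varepsilon$ satisfies

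$$\frac{c_1}{\ln(m+1)}\,E\ln\frac1\varepsilon\ \le\ N\ \le\ c_2\,m^2n^2\,E\ln\frac1\varepsilon,\tag{2}$$

with absolute constants $c_1,c_2>0$. The lower bound allows randomization and derivatives of every order. The upper bound needs no derivatives, no constraint values and no feasible starting point.

The closest earlier work is as follows. Ueing [14] reduced reverse convex programs with a strictly concave objective to finitely many convex programs, and Hillestad and Jacobsen [10] showed that the convex hull of the feasible set is a polytope. With first-order information, Ueing's idea leads to a logarithmic upper bound, as we verify in Sect. 6. Oracles that return only an index were studied by Bei, Chen and Zhang [2] for linear constraints, and by Goldberg and Marmolejo-Cossío [6] for partitions of a simplex into convex regions. Their bounds are polynomials in the number of digits, of degree growing with the dimension or the number of regions. Here the excluded convex sets may be curved and may overlap, and the degree is one. The different problem with integer variables is treated in [9]. We know of no earlier matching bounds for (GCP) or (1).

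Section 2 describes the oracles. In Sect. 3 we prove a minimax formula for (1) and obtain from it an explicit linearly convergent method on polytopes. In Sect. 4 we compare the two oracles on an arbitrary compact convex set and prove the upper bound in (2). The lower bound is proved in Sect. 5, and exact orders of growth in Sect. 6. We use basic facts on polytopes [15] and cutting plane methods [7,12].

## 2 General concave programming and its oracles

Throughout, $C\subset\mathbb R^n$ is compact and convex, has nonempty interior and diameter at most 1, and contains $0$. We let $m\ge1$, $D=\{0,\dots,m\}$ and $0<\varepsilon<1$. The smallest face of $C$ containing $x$ is denoted by $S(x)$. A function is *admissible* if it is concave and 1-Lipschitz on $C$.

Consider (GCP) with admissible data and feasible set $K$. An *$\varepsilon$-solution* is a point $x\in C$ such that

$$g_i(x)\le\varepsilon\quad(i=1,\dots,m),\qquad f(x)\le\min_Kf+\varepsilon.$$

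An algorithm knows $C,m,\varepsilon$ and must return an $\varepsilon$-solution whenever $K\ne\emptyset$. It queries points $x\in C$ with one of two oracles.

- The *index oracle* returns some $i\ge1$ with $g_i(x)>\varepsilon$, chosen arbitrarily. If there is none, it returns the index $0$ and the value $f(x)$.
- The *local oracle* returns the germs at $x$ of $f,g_1,\dots,g_m$.

Let $N_{\rm ind}(\varepsilon)$ be the least worst-case number of queries of a deterministic algorithm using the index oracle. Let $N_{\rm loc}(\varepsilon)$ be the corresponding number for randomized algorithms that use the local oracle and succeed with probability at least $1/2$ on every feasible instance. Clearly $N_{\rm loc}\le N_{\rm ind}$.

The possible feasible sets are exactly the sets $C\setminus(U_1\cup\dots\cup U_m)$ with $U_i\subset\mathbb R^n$ open and convex. Indeed, an admissible function extends to a concave function on $\mathbb R^n$. Conversely, one can take for $g_i$ the signed distance to the boundary of $U_i$, or a constant if this boundary is empty. When $C$ is a polytope, let $E=E(C,m)$ be the supremum, over these sets $K$, of the number of extreme points of $\operatorname{co}K$.

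**Lemma 1** (cf. [10,13]) *If $C$ is a polytope, then $E$ is finite.*

*Proof* Suppose two extreme points $x\ne x'$ of $\operatorname{co}K$ have the same smallest face and the same active constraints. By concavity and continuity, $x+t(x-x')\in K$ for small $t>0$, so $x$ is not extreme. Hence $E$ is at most $2^m$ times the number of faces of $C$. □

We call the index returned at a point its *label*. Let $Q_i$ be the set of queried points with label $i$, and $V_i=\operatorname{co}Q_i$. The next two lemmas are the basis of our upper and lower bounds, respectively.

**Lemma 2** *Suppose $K\neq\emptyset$ and every point of $C$ is within distance $\varepsilon$ of $\bigcup_{i\in D}V_i$. Then $Q_0\ne\emptyset$, and a minimizer of $f$ on $Q_0$ is an $\varepsilon$-solution.*

*Proof* For $i\ge1$ we have $g_i>\varepsilon$ on $V_i$, so no feasible point is within $\varepsilon$ of $V_i$. An optimal point $x^*$ is therefore within $\varepsilon$ of $V_0$, and $\min_{Q_0}f=\min_{V_0}f\le f(x^*)+\varepsilon$. □

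**Lemma 3** *Let $\eta>\varepsilon$. There is a randomized strategy, making at most $N_{\rm loc}(\varepsilon)+1$ local queries about an admissible tuple $\phi=(\phi_i)_{i\in D}$, with the following property. If $\phi'$ is another admissible tuple and*

$$\min_C\max_i\phi_i\ge0,\qquad\min_C\max_i\phi'_i\le-\eta,\tag{3}$$

*then with probability at least $1/2$ the strategy queries a point where the germs of $\phi$ and $\phi'$ differ.*

*Proof* Run an optimal algorithm for at most $N_{\rm loc}(\varepsilon)$ queries on the data $f=\phi_0$, $g_i=\phi_i+\eta$, and then query its output, if any. The instance built in the same way from $\phi'$ is feasible, and at each of its $\varepsilon$-solutions all the $\phi'_i$ are negative. Fix random choices for which the algorithm succeeds on $\phi'$. The run on $\phi$ either receives a different answer at some query, or returns the same point. In the second case $\phi\ne\phi'$ at that point. □

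## 3 Minimax and linear convergence — case of a polytope

In this section $C$ is a polytope. A *basic pair* $(F,I)$ consists of a nonempty face $F$ of $C$ and a set $I\subset D$ with $|I|=\dim F+1$. Let $b$ be the number of basic pairs. Their faces have dimension at most $r=\min\{m,n\}$. For a simplex, Vandermonde's identity gives

$$b=\binom{m+n+2}{m+1}-1.\tag{4}$$

The *pattern* of a family $(W_i)_{i\in D}$ of subsets of $C$ is the set of basic pairs for which $F\cap\bigcap_{i\in I}W_i\ne\emptyset$. That intersection patterns can certify a covering is familiar from homology (see e.g. [4]). We need the following form, which involves basic pairs only.

**Theorem 1** *Let $W_i$, $i\in D$, be relatively open sets covering $C$, and let $Y_i$, $i\in D$, be compact convex subsets of $C$, possibly empty. If the pattern of $(Y_i)$ contains that of $(W_i)$, then the $Y_i$ cover $C$.*

*Proof* Suppose $y\in C$ lies in no $Y_i$. Choose affine functions $a_i$ with $a_i(y)<0$ and $a_i>0$ on $Y_i$. After a small perturbation we may assume that, on every face $F$, the linear parts of any $\dim F$ or fewer of the restrictions $a_i|_F$ are linearly independent.

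Take a continuous partition of unity $(\lambda_i)$ on $C$ with $\lambda_i=0$ outside $W_i$. By Brouwer's theorem, the map sending $x$ to the projection onto $C$ of $x-\sum_i\lambda_i(x)\nabla a_i$ has a fixed point $x^*$. This point minimizes $a=\sum_i\lambda_i(x^*)a_i$ over $C$. Hence $a$ is constant on $F=S(x^*)$, with value at most $a(y)<0$.

Let $J=\{i\mid\lambda_i(x^*)>0\}$. Since $a$ is constant on $F$, the independence assumption gives $|J|\ge\dim F+1$. Since $a<0$ on $F$, the sets $F\cap Y_i$, $i\in J$, have no common point. By Helly's theorem the same holds for some $I\subset J$ with $|I|=\dim F+1$. But $x^*\in F\cap\bigcap_{i\in I}W_i$, contrary to the hypothesis. □

Let $\mathcal G$ be the finite collection of patterns of all relatively open covers $(W_i)_{i\in D}$ of $C$.

**Corollary 1** *For continuous quasiconcave functions $g_0,\dots,g_m$ on a polytope $C$,*

$$\min_{x\in C}\max_{i\in D}g_i(x)=\max_{\Gamma\in\mathcal G}\ \min_{(F,I)\in\Gamma}\ \max_{x\in F}\ \min_{i\in I}g_i(x).$$

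*Proof* If $t$ is less than the left side, the sets $\{g_i>t\}$ cover $C$, and their pattern shows that the right side exceeds $t$. If $t$ equals the right side, the pattern of the sets $\{g_i\ge t\}$ contains some $\Gamma\in\mathcal G$, so these sets cover $C$ by Theorem 1. □

An algorithm that sees only labels cannot solve the convex problems on the right side directly. We shall instead run, for each basic pair, a cutting plane method on the possible proofs that the corresponding intersection is empty. Cutting in a space of coefficients is a known device for learning a halfspace [11]. Theorem 1 allows all these runs to be coupled so that every possible label advances one of them.

For a basic pair $\pi=(F,I)$ with $k=\dim F$, let $L_\pi$ be the space of tuples $\ell=(\ell_i)_{i\in I}$ of affine functions on $F$ with $\sum_i\ell_i=0$. It has dimension $k(k+1)$. Let $B_\pi$ be its unit ball for the norm $\max_i\max_F|\ell_i|$, and put $\rho_k=\varepsilon/(4k+4)$.

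**Lemma 4** *Let $k\ge1$, and let $Y_i\subset F$, $i\in I$, be compact convex sets, possibly empty. If the sets $(1-\varepsilon)Y_i+\varepsilon F$ have no common point, then the set*

$$\{\ell\in B_\pi\mid\ell_i\ge0\text{ on }Y_i\text{ for all }i\in I\}$$

*contains a translate of $\rho_kB_\pi$.*

*Proof* It suffices to find $\ell\in2B_\pi$ with $\ell_i\ge\varepsilon/(k+1)$ on $Y_i$, for then $\ell/4+\rho_kB_\pi$ is such a translate. If some $Y_j$ is empty, take $\ell_j=-1$ and $\ell_i=1/k$ for $i\ne j$.

Otherwise, strictly separate the product of the sets $(1-\varepsilon)Y_i+\varepsilon F$ from the diagonal of $(\operatorname{aff}F)^I$. This gives affine functions $a_i$ whose sum is a constant $s$, and whose minima over these sets have sum greater than $s$. By adding constants we may assume $\min_Fa_i=0$. With $\alpha_i=\min_{Y_i}a_i$ we then have $(1-\varepsilon)\sum_i\alpha_i>s$.

If $s=0$, all the $a_i$ vanish on $F$, which is impossible. So we may scale to $s=1$, and then $0\le a_i\le1$ on $F$. The number $\sigma=(\sum_i\alpha_i-1)/(k+1)$ lies between $\varepsilon/(k+1)$ and $1$. Take $\ell_i=a_i-\alpha_i+\sigma$. □

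**The algorithm.** For every basic pair keep a polytope $P_\pi$, initially $B_\pi$. A pair with $k\ge1$ is *live* as long as $\operatorname{vol}P_\pi\ge\operatorname{vol}(\rho_kB_\pi)$, and $\ell^\pi$ is then the centroid of $P_\pi$. A pair with $k=0$ is live until it is first selected in Step 3, and has $\ell^\pi=0$.

1. For each $i\in D$, form $W_i$ by deleting from $C$ the sets $\{x\in F\mid\ell_i^\pi(x)\le0\}$, for all live $\pi=(F,I)$ with $i\in I$.
2. If the $W_i$ cover $C$, stop. Otherwise query a point $x\in C\setminus\bigcup_iW_i$, and let $i$ be its label.
3. Select a live $\pi=(F,I)$ with $i\in I$, $x\in F$ and $\ell^\pi_i(x)\le0$. One exists because $x\notin W_i$. Replace $P_\pi$ by $\{\ell\in P_\pi\mid\ell_i(x)\ge0\}$ and return to Step 1.

**Theorem 2** *Let $C$ be a polytope. Whatever labels in $D$ are returned, the algorithm stops after at most*

$$b\,\Big\lceil3r(r+1)\ln\frac{4r+4}{\varepsilon}\Big\rceil\tag{5}$$

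*queries, and then*

$$C=\bigcup_{i\in D}\big((1-\varepsilon)V_i+\varepsilon C\big).\tag{6}$$

*In particular, (5) is an upper bound for $N_{\rm ind}(\varepsilon)$. If $C$ is rational and its faces of dimension at most $r$ are listed by their vertices, a variant of the algorithm achieves (6) in oracle time polynomial in $b$, the encoding length of this list and $\ln(1/\varepsilon)$.*

*Proof* By Grünbaum's theorem [8], a halfspace whose interior misses the centroid of a convex body contains at most a fraction $1-1/e<e^{-1/3}$ of its volume. So a pair with $k\ge1$ is selected at most $\lceil3k(k+1)\ln(1/\rho_k)\rceil$ times. This gives (5).

At termination the $W_i$ form a relatively open cover of $C$. No live pair belongs to its pattern, since $\sum_{i\in I}\ell_i^\pi=0$. On the other hand, every pair that is no longer live belongs to the pattern of the sets $(1-\varepsilon)V_i+\varepsilon C$. For $k=0$ this holds because the vertex has received the label in question. For $k\ge1$ it follows from Lemma 4 with $Y_i=V_i\cap F$, since the set displayed there is contained in $P_\pi$. Theorem 1 now gives (6), and Lemma 2 applies because $C$ has diameter at most 1.

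For the last assertion, replace the centroids by the centres of the central-cut ellipsoid method with rounding [7, Sect. 3.2]. As coordinates on $L_\pi$ take the values of $k$ of the $\ell_i$ at $k+1$ affinely independent vertices of $F$. Then $B_\pi$ lies in the cube $[-1,1]^{k(k+1)}$ and contains a ball whose radius has polynomial encoding length. Hence polynomially many cuts, with centres of a fixed polynomial length, bring the volume below $\operatorname{vol}(\rho_kB_\pi)$. The pair is then declared no longer live.

It remains to implement Step 2. For a face $G$, let $w_i^G$ be the minimum of the functions $\ell_i^\pi$ over live pairs $\pi=(F,I)$ with $F\supset G$ and $i\in I$, an empty minimum being $+\infty$. The uncovered set is the union of the sets

$$K_G=\{x\in G\mid w_i^G(x)\le0\text{ for all }i\in D\},\qquad\dim G\le r.$$

If it is nonempty, choose a minimal $G$ with $K_G\ne\emptyset$. Then $K_G\subset\operatorname{ri}G$. Let $x$ be the lexicographic maximum of $K_G$, and let $a_i$ be an affine piece of $w_i^G$ that is active at $x$. Then $x$ is also the lexicographic maximum of the polytope $\{z\in G\mid a_i(z)\le0,\ i\in D\}\subset K_G$.

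An optimal basis gives $J\subset D$, with $|J|=\dim G$, such that $x$ is the apex and lexicographic maximum of the cone $\{a_i\le0,\ i\in J\}$ in $\operatorname{aff}G$. By reflection, $x$ is the lexicographic minimum of the opposite cone, and hence of its subset

$$\{z\in G\mid w_i^G(z)\ge0,\ i\in J\}.$$

So it suffices to compute the lexicographic minima of these polytopes for all $(G,J)$ and to test them. There are at most $(r+1)b$ such pairs, and each requires only linear programming. □

*Remark 1* In problem (1), label each point by an index attaining the maximum. If the $g_i$ are concave and nonnegative, (6) shows that the best queried value is at most $1/(1-\varepsilon)$ times the infimum. No Lipschitz assumption is needed for this.

## 4 Index oracle and local oracle — general case

Now let $C$ be any compact convex set as in Sect. 2, and put $d=(m+1)(n+1)$. We shall see that the local oracle, even with randomization, is only slightly more powerful than the index oracle. The proof uses an analogue of the centerpoints of convex optimization [1,8].

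For an affine function $\langle u,x\rangle+c$, use the norm $\max\{|u|,|c|\}$. Let $\Omega\subset\mathbb R^d$ be the compact set of tuples $(\ell_i)_{i\in D}$ of affine functions of norm at most 2 such that

$$\min_C\max_i\ell_i\le-\varepsilon/2.$$

A *$\gamma$-centre* of a probability measure $\nu$ on $\Omega$ is a point $x\in C$ such that $\nu\{\ell\mid\ell_i(x)\le0\}\ge\gamma$ for every $i\in D$.

**Lemma 5** *Every probability measure on $\Omega$ has a $\gamma$-centre in each of the following cases:*

(i) *$1/\gamma=2d\,(N_{\rm loc}(\varepsilon/5)+1)$;*

(ii) *$C$ is a polytope and $1/\gamma=dE$.*

*Proof* Suppose $\nu$ has none. Then the sets

$$A_i=\{x\in\mathbb R^n\mid\nu\{\ell_i(x)\le0\}<\gamma\}$$

cover $C$. They are open by Fatou's lemma. By Carathéodory's theorem, the open convex sets $U_i=\operatorname{co}A_i$ satisfy

$$\nu\{\ell_i(z)\le0\}<(n+1)\gamma\qquad\text{for all }z\in U_i.\tag{7}$$

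(i) By compactness there are compact convex sets $Y_i\subset U_i$ covering $C$. Draw $\ell$ from $\nu$ and put

$$\phi_i=-\operatorname{dist}(\cdot,Y_i),\qquad\phi_i'=\min\{\phi_i,\ell_i/2\},$$

taking $\phi_i=\phi'_i=-1$ if $Y_i$ is empty. These functions are admissible and satisfy (3) with $\eta=\varepsilon/4$.

Let $z$ be the point of $Y_i$ nearest to $x$. If $\ell_i(z)>0$, then $\ell_i(x)/2>-|x-z|=\phi_i(x)$, so $\phi_i'=\phi_i$ near $x$. By (7), the germs of $\phi$ and $\phi'$ differ at any given point with probability less than $d\gamma$. Queries about $\phi$ are independent of $\ell$. So $N_{\rm loc}(\varepsilon/5)+1$ queries find such a point with probability less than $1/2$. This contradicts Lemma 3, applied with accuracy $\varepsilon/5$.

(ii) We replace $U_0,\dots,U_m$ in turn by open convex sets $U'_0,\dots,U_m'$, keeping a cover of $C$. At step $i$, the set

$$K_i=C\setminus\Big(\bigcup_{j<i}U'_j\cup\bigcup_{j>i}U_j\Big)$$

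lies in $U_i$, and its convex hull has at most $E$ vertices. Let $U_i'$ be the open $\varepsilon/4$-neighbourhood of $\operatorname{co}K_i$.

Apply (7) to all the vertices obtained in this way. Since $(m+1)E(n+1)\gamma=1$, some $\ell\in\Omega$ has $\ell_i>0$ on $\operatorname{co}K_i$ for every $i$. Then $\ell_i>-\varepsilon/2$ on $U'_i$. As the $U'_i$ cover $C$, this contradicts the definition of $\Omega$. □

**Theorem 3** *For every compact convex set $C$ as in Sect. 2,*

$$N_{\rm ind}(\varepsilon)\le\Big\lceil2d^2\big(N_{\rm loc}(\varepsilon/5)+1\big)\ln\frac{16}\varepsilon\Big\rceil.$$

*If $C$ is a polytope, then also $N_{\rm ind}(\varepsilon)\le\lceil d^2E\ln(16/\varepsilon)\rceil$.*

*Proof* Take $\gamma$ from Lemma 5. Call $\ell\in\Omega$ *consistent* if $\ell_i>0$ on $Q_i$ for all $i$. While the consistent tuples have positive volume, query a $\gamma$-centre of the uniform distribution on them. Whatever the label, their volume is multiplied by at most $1-\gamma$. After $\lceil(d/\gamma)\ln(16/\varepsilon)\rceil$ queries it is less than $(\varepsilon/16)^d$ times the volume of the set of all tuples of norm at most 2.

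Suppose that some $y\in C$ is then at distance greater than $\varepsilon$ from every $V_i$. Choose unit vectors $u_i$ with $\langle u_i,x-y\rangle>\varepsilon$ on $V_i$. Every tuple whose components are within $\varepsilon/8$ in norm of the functions $\langle u_i,x-y\rangle-3\varepsilon/4$ belongs to $\Omega$ and is consistent. This contradicts the volume bound. Hence Lemma 2 applies. □

## 5 Extreme points and lower bounds

We return to polytopes. The idea is to hide a separate binary search near each extreme point. The one-dimensional construction follows the classical lower bounds for convex optimization [12], in the string-guessing form of [3]. Strict concavity will keep the searches independent of one another.

**Lemma 6** *Let $C$ be a polytope, and let $h_0,\dots,h_m$ be strictly concave on $\mathbb R^n$, with $\min_C\max_ih_i=0$. Let $Z$ be a finite nonempty set of minimizers, and put $M(p)=\{i\mid h_i(p)=0\}$. Suppose that for each $p\in Z$ we have $|M(p)|\le\mu$, and that each $h_i$, $i\in M(p)$, has a supergradient $u_{pi}$ at $p$ which is not orthogonal to $S(p)$. Then, for all sufficiently small $\varepsilon$,*

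$$N_{\rm loc}(\varepsilon)\ge\frac{|Z|}{7(3+\log_2\mu)}\,\ln\frac1\varepsilon.$$

*Proof* *Step 1: functions of one variable.* To each binary word $\sigma$ attach a closed interval $\Delta_\sigma$, as follows. The empty word has the interval $[0,1]$, and $\Delta_{\sigma0},\Delta_{\sigma1}$ are the second and fourth fifths of $\Delta_\sigma$. Let $\alpha_\sigma,t_\sigma,\beta_\sigma$ be the points at $1/5$, $1/2$ and $4/5$ of $\Delta_\sigma$. For a word $s$ of length $T$, with $\sigma$ running over all its prefixes (including the empty word and $s$), put

$$\psi_s^+(t)=\min\{0,\min_\sigma6^{-|\sigma|}(t-\alpha_\sigma)\},\qquad\psi_s^-(t)=\min\{0,\min_\sigma6^{-|\sigma|}(\beta_\sigma-t)\}.$$

Then $\psi_s^+=0$ for $t\ge t_s$, and $\psi_s^-=0$ for $t\le t_s$. The *lowered* versions of these functions have one more term in the minimum, namely $6^{-T-1}(t-\beta_s)$ and $6^{-T-1}(\alpha_s-t)$, respectively. Both lowered versions equal $-30^{-T}/20$ at $t_s$.

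All four functions are concave, 1-Lipschitz, and at least $-1$ on $[0,1]$. Moreover:

(∗) *If $\sigma$ is a prefix of $s$, then $\psi^\pm_s$, lowered or not, agrees with $\psi^\pm_\sigma$ outside $\Delta_\sigma$.*

Indeed, each additional term of $\psi_s^+$ has the form $w(t-\xi)$, with $\xi\in\Delta_\sigma$ and $0<w\le6^{-|\sigma|-1}$. To the right of $\Delta_\sigma$ it is positive. To the left we have $\xi-t\le5(\alpha_\sigma-t)$, so it exceeds $6^{-|\sigma|}(t-\alpha_\sigma)$. The case of $\psi_s^-$ is symmetric.

*Step 2: the instances.* After scaling, the $h_i$ are admissible and $|u_{pi}|\le1$. For $p\in Z$ and $i\in M(p)$ put $a_{pi}(x)=\langle u_{pi},x-p\rangle$. Then $a_{pi}>h_i$ except at $p$. Choose a unit vector $e_p$ parallel to $S(p)$ such that $c_{pi}=\langle u_{pi},e_p\rangle\ne0$ for all $i\in M(p)$.

Choose $\rho>0$ so that the closed balls of radius $2\rho$ about the points $p\in Z$ are disjoint, and each meets only those facet hyperplanes of $C$ that contain its centre. By compactness there is $\delta\in(0,\rho)$ such that $h_i(p)\le-3\delta$ for $i\notin M(p)$, and

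$$a_{pi}(x)\ge h_i(x)+4\delta\qquad\text{for }i\in M(p),\ x\in C,\ |x-p|\ge\rho.\tag{8}$$

Draw independent uniform words $s_p$ of length $T$, for $p\in Z$. Define

$$\bar p=p+\delta t_{s_p}e_p,\qquad\tau_{pi}(x)=\frac{a_{pi}(x)}{\delta c_{pi}},\qquad\chi_{pi}(x)=\delta|c_{pi}|\,\psi^\pm_{s_p}(\tau_{pi}(x)),$$

where the sign is that of $c_{pi}$. The function $\chi_{pi}$ is admissible, and vanishes wherever $a_{pi}(x)\ge a_{pi}(\bar p)$. Put

$$\phi_i=\min\Big\{h_i+\delta,\ \min_{p:\,i\in M(p)}\chi_{pi}\Big\}.$$

Finally, draw $p^*\in Z$ uniformly and independently. Define $\phi'$ in the same way as $\phi$, but with the lowered functions at $p^*$.

We check (3). Given $x\in C$, let $x'=x-(\bar p-p)$ if $|x-p|<\rho$ for some $p\in Z$, and let $x'=x$ otherwise. By the choice of $\rho$, we have $x'\in C$. Choose $i$ with $h_i(x')\ge0$. Then $h_i(x)+\delta\ge0$. Now let $p\in Z$ be any point with $i\in M(p)$.

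- If $|x-p|<\rho$, then $a_{pi}(x)=a_{pi}(x')+a_{pi}(\bar p)\ge a_{pi}(\bar p)$.
- If $|x-p|\ge\rho$, then (8) gives $a_{pi}(x)\ge3\delta\ge a_{pi}(\bar p)$.

Thus $\phi_i(x)\ge0$. On the other hand, at $\overline{p^*}$ every $\phi'_i$ is at most $-\kappa30^{-T}$, where $\kappa=\delta\min|c_{pi}|/20$. For $i\in M(p^*)$ this is due to the lowering. For the other indices it follows from $h_i(\overline{p^*})+\delta\le-\delta$. So (3) holds with $\eta=\kappa30^{-T}$.

*Step 3: the information in one query.* Let $|x-p|\ge\rho$ and $i\in M(p)$. If $\tau_{pi}(x)\notin[0,1]$, then by (∗) the germ of $\chi_{pi}$ at $x$ depends neither on $s_p$ nor on lowering. If $\tau_{pi}(x)\in[0,1]$, then $|a_{pi}(x)|\le\delta$, and (8) gives

$$h_i(x)+\delta\le-2\delta<\chi_{pi}(x).$$

In that case $\chi_{pi}$, lowered or not, is inactive near $x$. A query at $x$ therefore concerns at most one word, namely $s_p$ with $|x-p|<\rho$.

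Reveal the digits of this word until the interval of the revealed prefix contains none of the numbers $\tau_{pi}(x)$, $i\in M(p)$, or until the word is exhausted. By (∗), the revealed digits determine the answer about $\phi$. Also by (∗), the germs of $\phi$ and $\phi'$ at $x$ can differ only if $s_{p^*}$ has been exhausted.

Given the past, the unrevealed digits are independent and uniform. Since the intervals of words of equal length are disjoint, a query reveals more than $j$ new digits with probability at most $\mu2^{-j}$. The expected number of new digits is thus at most $3+\log_2\mu$.

Take the largest $T$ with $\kappa30^{-T}>\varepsilon$, and run the strategy of Lemma 3 on $\phi$. This run is independent of $p^*$, and each exhausted word accounts for $T$ digits. Hence

$$\frac12\le\Pr\{s_{p^*}\text{ is exhausted}\}\le\frac{(N_{\rm loc}(\varepsilon)+1)(3+\log_2\mu)}{T\,|Z|}.$$

Since $T\sim\ln(1/\varepsilon)/\ln30$ and $2\ln30<7$, the lemma follows. □

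We can now prove the main result.

**Theorem 4** *For every polytope $C$, every $m\ge1$, and all $\varepsilon$ below a threshold depending on $C$ and $m$,*

$$\frac{E\,\ln(1/\varepsilon)}{21\,(3+\log_2(m+1))}\le N_{\rm loc}(\varepsilon)\le N_{\rm ind}(\varepsilon)\le\Big\lceil(m+1)^2(n+1)^2E\ln\frac{16}\varepsilon\Big\rceil.$$

*Proof* By Theorem 3, only the first inequality remains. Call a vertex of $\operatorname{co}K$ *new* if it is not a vertex of $C$. We first show that some feasible set has at least $E/3$ new vertices.

If $C$ has $v$ vertices, a feasible set attaining $E$ has at least $E-v$ new ones. For a second construction, colour the vertices of $C$ black and white so that each edge of a spanning tree of its graph has both colours. Remove from $C$ a small open convex neighbourhood of the convex hull of the black vertices. This creates a new vertex on each tree edge, hence at least $v-1\ge v/2$ new vertices. The claim follows from $\max\{E-v,v/2\}\ge E/3$.

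Let $K$ be such a set, defined by concave functions $g_i$ on $\mathbb R^n$. For $i\ge1$ put $h_i=g_i-t|x|^2-t'$, where $t,t'>0$ are small and chosen so that $\max_Fh_i\ne0$ for every face $F$. The corresponding feasible set $K'$ contains $K$, and tends to $K$ in the Hausdorff metric as $t,t'\to0$. Every vertex of $\operatorname{co}K$ is exposed, so there is a vertex of $\operatorname{co}K'$ close to it. The set $Z$ of new vertices of $\operatorname{co}K'$ therefore has at least $E/3$ elements. If $p\in Z$ and $h_i(p)=0$, then $p$ does not maximize $h_i$ on $S(p)$, so no supergradient of $h_i$ at $p$ is orthogonal to $S(p)$.

For each vertex $p$ of $\operatorname{co}K'$ choose $u_p$ with $\langle u_p,q-p\rangle>|q-p|^2$ for all other vertices $q$. These conditions are open, so for $p\in Z$ we may take $u_p$ not orthogonal to $S(p)$. The function

$$h_0(x)=\min_p\big(\langle u_p,x-p\rangle-|x-p|^2\big)$$

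is strictly concave, vanishes at each vertex $p$, and has the supergradient $u_p$ there. In particular, $h_0\ge0$ on $K'$. Hence $\max_{i\in D}h_i\ge0$ on $C$, with equality on $Z$. Apply Lemma 6 with $\mu=m+1$. □

*Remark 2* Theorems 2–4 also hold for problem (1) with admissible data and absolute error $\varepsilon$. The index oracle then returns the maximum and an index attaining it. The problem entered the proofs only through Lemmas 2 and 3. In the first, take the best of all queried points. In the second, take $g_i=\phi_i$.

## 6 Exact orders of growth

When one of $m,n$ is fixed, the polynomial factors can be removed in the following cases.

**Theorem 5** *Let $\varepsilon$ be sufficiently small, depending on $C$ and $m$.*

(i) *If $C$ is a simplex of dimension $n\ge2$, then both $N_{\rm loc}(\varepsilon)$ and $N_{\rm ind}(\varepsilon)$ are $\Theta(n^{m+1}\ln(1/\varepsilon))$, with constants depending only on $m$.*

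(ii) *If $C$ is any polytope of dimension $n$, then $N_{\rm loc}(\varepsilon)=\Theta(m^n\ln(1/\varepsilon))$, with constants depending only on $C$. The upper bound is attained by a deterministic first-order method.*

*Proof* (i) The upper bound follows from (4) and (5). For the lower bound, take the polar of a cyclic $n$-polytope with $m+n+1$ vertices. It has $m+n+1$ facets and at least $\binom{m+1+\lfloor n/2\rfloor}{m+1}$ vertices [15]. In the cone over it, use $n+1$ linearly independent facet forms as coordinates. This shows that it is projectively equivalent to a simplex cut by $m$ halfspaces. Hence

$$E\ge\binom{m+1+\lfloor n/2\rfloor}{m+1},\tag{9}$$

and Theorem 4 applies.

(ii) *Lower bound.* By Theorem 4 we may assume that $m$ is large. Put $R=2(n+1)/m$ and $\lambda=5R^2$. The hypotheses of Lemma 6 are invariant under similarities. We may therefore verify them for a similar copy $C'$ of $C$ in the space

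$$\Pi=\{x\in\mathbb R^{n+1}\mid x_0+\dots+x_n=0\},$$

lying between the balls about $0$ of radii $cR$ and $R$, where $c>0$ depends only on $C$. Put

$$q(x)=\frac{|x|^2}{n+1},\qquad y_j(x)=(1+x_j)^2-1-q(x).$$

Then $\sum_jy_j=0$ on $\Pi$, and $|y_j|\le3R$ on $C'$. For $j=0,\dots,n$ and $t\in\lambda\mathbb Z$ with $|t|\le4R$, define

$$h_{jt}=\min\Big\{1+x_j-\sqrt{1+t+q},\ \ t+\frac{2n+1}{2n+2}\lambda-y_j-2q\Big\}.$$

Both terms are strictly concave. There are at most $m$ such functions, and we complete the list with negative strictly concave ones.

On $C'$, the first term has the sign of $y_j-t$. The second is positive if $y_j-t\le n\lambda/(n+1)$, and negative if $y_j-t\ge\lambda$. The fractional parts of the numbers $y_j/\lambda$ add up to an integer not exceeding $n$, so one of them is at most $n/(n+1)$. It follows that $\max h_{jt}\ge0$ on $C'$.

At a point where all $y_j\in\lambda\mathbb Z$, this maximum is zero and exactly $n+1$ functions are active. Their gradients on $\Pi$ are nonzero when $R$ is small. The map $y:\Pi\to\Pi$ has derivative $2\,\mathrm{id}$ at $0$. So for small $R$ the image of the interior of $C'$ contains a ball of radius $cR$. There are therefore $\Omega((R/\lambda)^n)=\Omega(m^n)$ such interior points. Apply Lemma 6 with $\mu=n+1$.

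*Upper bound.* We make Ueing's reduction [14] quantitative. The centre of gravity method maximizes a concave function on a face of $C$, within $\zeta$ times its oscillation, in $O(n\ln(2/\zeta))$ first-order queries [12].

Consider the pairs $(F,J)$, where $F$ is a nonempty face, $J\subset\{1,\dots,m\}$ and $|J|\le\dim F$. Their number $A$ is $O(m^n)$. Put $\sigma=\varepsilon/(10A)$. For $J\ne\emptyset$, compute $v(F,J)=\max_F\min_{i\in J}g_i$ within $\sigma$. The estimates allow us to choose $\theta\in[0,\varepsilon/2]$ at distance at least $\sigma$ from all the $v(F,J)$.

Let $\tilde f=f-\frac\varepsilon2|x|^2$. For every pair, maximize over $F$, within $\varepsilon^3/8$, the concave function

$$\Phi=\tilde f+\frac2\sigma\min\Big\{0,\ \min_{i\in J}(g_i-\theta)\Big\}.$$

Among the resulting points with all $g_i\le\varepsilon$, return one with least $f$. This takes $O(m^n\ln(2m/\varepsilon))$ queries.

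To prove correctness, let $x^*$ minimize $\tilde f$ on $C$ subject to $g_i\le\theta$ for all $i$, and let $F=S(x^*)$. Take affine majorants $a_0,a_1,\dots,a_m$ of $\tilde f,g_1,\dots,g_m$ on $F$ that are exact at $x^*$. Then $x^*$ minimizes $a_0$ on $\{x\in F\mid a_i(x)\le\theta,\ i\ge1\}$. Since $x^*\in\operatorname{ri}F$, linear programming duality gives a set $J$ of at most $\dim F$ active indices, and multipliers $\lambda_i\ge0$, such that $a_0+\sum_J\lambda_ia_i$ is constant on $F$. Consequently $x^*$ *maximizes* $\tilde f$ on the convex set $\{x\in F\mid g_i(x)\ge\theta,\ i\in J\}$.

If $J\ne\emptyset$, then $v(F,J)\ge\theta$, so by the choice of $\theta$ some $z\in F$ has $g_i(z)\ge\theta+\sigma$ for all $i\in J$. Suppose $x\in F$ has $\min_J(g_i(x)-\theta)=-s<0$. The convex combination of $x$ and $z$ with weight $s/(s+\sigma)$ on $z$ lies in the convex set above. As $\tilde f$ has oscillation at most 2, we get $\tilde f(x^*)\ge\tilde f(x)-2s/\sigma$.

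Thus $x^*$ maximizes $\Phi$ on $F$. By strong concavity, the point $x$ computed for this pair satisfies $|x-x^*|\le\varepsilon/2$. Hence $g_i(x)\le\varepsilon$ for all $i$, and $f(x)\le\tilde f(x^*)+\varepsilon\le\min_Kf+\varepsilon$. □

*Remark 3* For a simplex with $n\ge2$ we have $b\le E^4$. This follows from (4), (9) and the inequalities $n+1\le4\lfloor n/2\rfloor$ and $\binom{a+j+k}{a}\le\binom{a+j}a\binom{a+k}a$. So on a rational simplex, even with both $m$ and $n$ varying, the running time in Theorem 2 is polynomial in the input length and the lower bound of Theorem 4.

## 7 Conclusion

The extreme points singled out by Du, Hwang and Tuy govern the oracle complexity of concave programming. On a polytope, with finitely many Lipschitz constraints, each further digit of accuracy asymptotically costs $E$ queries, up to factors polynomial in $m$ and $n$. This holds whether the oracle reveals only the index of a violated constraint or all local information.

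The finiteness of the family of functions is essential. Every 1-Lipschitz function $\varphi$ on $C$ can be written as $\varphi(x)=\max_{y\in C}(\varphi(y)-|x-y|)$. With an arbitrary compact index set, as in [13, Sect. 4], problem (1) therefore contains all of Lipschitz optimization.

One gap remains in fixed dimension. On a fixed polytope, Theorems 2 and 5 place the asymptotic cost per digit for the index oracle between the orders $m^n$ and $m^{n+1}$. Can the order $m^n$ be attained with this oracle as well?
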